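# Reliable Packing of Any Number of Equal Circles in a Square – Below the Separator Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m_n$ be the largest possible minimal distance of $n$ points in the unit square. We give a deterministic algorithm that encloses $m_n$, for any $n$, with relative error $\varepsilon$ in time $\exp(O(\varepsilon^{-1/2}\log^{7/2}(1/\varepsilon)))$ times a polynomial in the length of the input. Planar separator methods give an exponent of order $\varepsilon^{-1}\log(1/\varepsilon)$. In particular, the side of the smallest square holding $n$ unit circles can be found to any fixed absolute accuracy in time $\exp(n^{1/4+o(1)})$, instead of $\exp(n^{1/2+o(1)})$. The proof shows that an optimal packing can be cut recursively along lines on which it has a very short approximate description, and that the pieces can be reassembled without losing a circle.

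**Keywords:** circle packing, reliable computing, approximation schemes, geometric separators

**AMS Subject Classification:** 52C15, 52C26, 68W25, 90C26

## 1. Introduction

Finding the densest packing of $n$ equal circles in a square is equivalent to computing

$$m_n=\max_{p_1,\dots,p_n\in[0,1]^2}\ \min_{i<j}|p_i-p_j|,\qquad n\ge2. \tag{1}$$

Locatelli and Raber [8] treated instances up to $n=38$ within a numerical tolerance. Markót [9] gave a fully reliable solution for $n=28$, and his interval method was later carried to $n=33$ [10, 11]. It divides the square into tiles, determines the possible patterns on groups of columns, and joins left and right patterns that agree on their common columns. Its cost is governed by the number of patterns. We ask how much the two sides of such a join really need to know about each other, and hence how expensive a reliable solution is for the whole problem class.

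The complexity of (1) is open. Fomin et al. [6] decide exactly whether $n$ equal circles fit in a rectangle in time $n^{O(n)}$. They also approximate the largest number of circles within a factor $1-\varepsilon$ in time $(1/\varepsilon)^{O(1/\varepsilon^2)}$, apart from polynomial factors.

A better bound for enclosing $m_n$ follows from the separator algorithms of Alber and Fiala [1] or Marx and Pilipczuk [12]. After rounding the points to a grid, these take time $(n/\varepsilon)^{O(\sqrt n)}$; see [13] for the same combination in the case of squares. Area estimates settle all $n$ beyond a constant times $\varepsilon^{-2}$, so the worst case is $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$. This is the best bound we know from the literature. It comes from guessing each circle along a cut separately. We reduce the exponent to about its square root.

**THEOREM 1.** *There is a deterministic algorithm which, given $n\ge2$ in binary and a rational $0<\varepsilon<1/2$, returns rational numbers with*

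$$\underline m\le m_n\le\overline m\le(1+\varepsilon)\,\underline m .$$

*Its running time is $\exp(O(\varepsilon^{-1/2}\log^{7/2}(1/\varepsilon)))$ times a polynomial in the length of the input.*

In the sequel a *packing* is a finite planar set with mutual distances at least 1. We write $N(K)$ for the largest size of a packing in $K$, and $B(z,r)$ for a closed disc. Theorem 1 follows from a statement about convex containers.

**THEOREM 2.** *Let $0<\delta<1/2$ be rational. Let $K$ be a convex polygon with rational vertices, containing $B(0,1/4)$ and of diameter at most $1/\delta$. A deterministic algorithm finds at least $N(K)$ rational points in $K$ with mutual distances at least $1-\delta$. Its running time is $\exp(O(\delta^{-1/2}\log^{7/2}(1/\delta)))$ times a polynomial in the length of the input. Its space requirement is polynomial in $1/\delta$ and that length.*

Three observations drive the proof.

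1. Along a typical cut, at every scale, the total distortion of a largest packing from the hexagonal arrangement is bounded.
2. A small loss in the minimal distance lets us open a lens-shaped gap along the cut. Most circles beside the cut then need to be known only roughly.
3. To this accuracy, the circles along the cut can be described by a few pieces of exact hexagonal lattices.

Several ingredients are classical. The truncated Voronoi cells of Section 3 come from proofs of Thue's theorem (see [5]), and Gruber [7] proved related stability results. Random recursive cuts with short interfaces underlie Arora's scheme [2]. Our count of lattice pieces resembles the adaptive approximation of Birman and Solomjak [4]. Allowing the objects to shrink slightly is a standard relaxation [3, 13].

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute. They may change between occurrences unless they carry a subscript.

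## 2. Cells, patches and the recursive frame

Fix a sufficiently small negative power of two $\sigma$, with $\operatorname{diam}K\le1/(2\sigma)$. Its value is chosen in Section 4.4. Put

$$\ell=\log(1/\sigma),\qquad G=(\sigma/10)\mathbb Z^2,\qquad P_0=(1+2\sigma)K .$$

*Cells.* A cell is a convex polygon $P\subseteq P_0$ given as $P=\{d_P\ge0\}$. Here $d_P$ is a minimum of rational affine functions whose gradients have length in $[1,2]$. We represent $P_0$ in this way. The function $d_P$ is concave and 2-Lipschitz on the plane, and

$$\operatorname{dist}(x,\partial P)\le d_P(x)\le2\operatorname{dist}(x,\partial P)\qquad(x\in P).$$

Let $D=D(P)$ be the longer side of the axis-parallel bounding box of $P$.

*Cuts.* Suppose that $D>20$ and that the longer side is horizontal. In the other case, exchange the coordinates. Let $(o_1,o_2)$ be an integer point nearest to the centre of the box. A cut is a function

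$$t(x_1,x_2)=x_1-o_1-\gamma+\beta(x_2-o_2),$$

where $\gamma\in\mathbb Z$, $|\gamma|\le D/10$, $\beta\in\sigma\mathbb Z$ and $|\beta|\le1/10$. Its gradient $\nu=(1,\beta)$ satisfies $1\le|\nu|\le1.01$. The cut defines two overlapping cells $P^-$ and $P^+$ by

$$d_{P^-}=\min(d_P,1-t),\qquad d_{P^+}=\min(d_P,1+t).$$

Each has horizontal extent at most $0.65D+1.55\le3D/4$. Hence every chain of successive cuts has length at most some $h=O(\ell)$, with $h\ge1$. We take $\sigma$ so small that $\sigma h\le1/100$.

Let $z_i$ be the point of the line $t=0$ with second coordinate $i$. The integers $i$ with $\operatorname{dist}(z_i,P)\le3$ form an interval $I$. Every $x\in P$ with $|t(x)|\le2$ lies in $B(z_i,3)$ for some $i\in I$.

*Patches.* A patch along the cut is specified by:

- a point $a\in G\cap P_0$;
- vectors $u,v\in\sigma^4\mathbb Z^2$ of length at most 2;
- an interval $J\subseteq I$;
- a radius $r$, which is zero or a power of two in $[\sigma^2,1/50]$.

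It consists of the discs of radius $r$ centred at those points $a+ku+lv$, with integers $|k|,|l|\le\sigma^{-2}$, that lie in $\bigcup_{i\in J}B(z_i,4)$. There are only $\sigma^{-O(1)}$ patches along a cut.

*Splitting the candidates.* Let $S\subseteq G\cap P$. A cut and a list of patches determine two subsets of $S$.

- $S^-$ consists of the $y\in S$ that satisfy $t(y)<-2$, or lie in a listed disc whose centre has $t\le0$.
- $S^+$ consists of the $y'\in S\setminus S^-$ that satisfy $t(y')\ge-1$ and

$$\big|\,y'-y+\sigma\big(d_P(y)+d_P(y')\big)\nu\,\big|\ge1-\sigma\qquad\text{for all }y\in S^-. \tag{2}$$

These sets are disjoint, and $S^\pm\subseteq P^\pm$.

Let $M=\lceil C_*\sigma^{-1/2}\ell\rceil$, with the constant $C_*$ of Lemma 7. The following procedure returns a set $Y\subseteq S$ and a displacement $U(y)$ for each $y\in Y$. All its operations are exact rational ones.

**Algorithm 1:** Pack$(P,S)$

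```
1: if D(P) ≤ 20 then return a largest packing in S, with U = 0;
2: Best := empty set;
3: for every cut t and every list of at most M patches along it do
4:     compute S⁻ and S⁺;
5:     (Y⁻,U) := Pack(P⁻,S⁻);  (Y⁺,U) := Pack(P⁺,S⁺);
6:     for y in Y⁻ do U(y) := U(y) − σ d_P(y) ν;
7:     for y in Y⁺ do U(y) := U(y) + σ d_P(y) ν;
8:     if |Y⁻| + |Y⁺| > |Best| then Best := Y⁻ ∪ Y⁺, with this U;
9: return Best, with its displacements;
```

Steps 6 and 7 open the gap. It closes at the boundary of the cell, so later cuts hardly disturb earlier ones.

**LEMMA 1.** *Let $(Y,U)$ be the output of* Pack$(P_0,G\cap P_0)$. *The points $y+U(y)$ lie in $P_0$ and have mutual distances at least $1-33\sigma h$.*

*Proof.* The vector $U(y)$ is a sum of at most $h$ terms $\pm\sigma d_P(y)\nu$, with $0\le d_P(y)\le d_{P_0}(y)$. Thus $|U(y)|\le3\sigma h\operatorname{dist}(y,\partial P_0)$, which proves the first claim.

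Take distinct $y,y'\in Y$ and put $r=|y-y'|$. Each cut that sends both points to the same side changes their difference by at most $3\sigma r$. If they reach the same terminal cell, then $r\ge1$ and we are done.

Otherwise a cut $t$ of some cell $P$ separates them, say with $y\in S^-$ and $y'\in S^+$. Let $q$ be the vector in (2). Since $t(y)\le1$ and $t(y')\ge-1$, we have $(y'-y)\cdot\nu\ge-2$, and therefore $r\le|q|+2$. Every later cell $Q$ in the chain of $y$ satisfies

$$d_Q(y)\le1-t(y)\le2+t(y')-t(y)\le2+2r,$$

and the same bound holds for $y'$. So the final difference of the two points is within $8\sigma h(r+1)$ of $q$. By (2), its length is at least

$$|q|-8\sigma h(|q|+3)\ge1-33\sigma h.\qquad\square$$

It remains to show that the output has at least $N(K)$ points.

## 3. The structure of largest packings

Identify the plane with $\mathbb C$ and put $\omega=e^{i\pi/3}$. A *lattice* means a set $a+u\mathbb Z[\omega]$ with $|u|=1$.

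For a point $x$ of a packing $X$, let $V(x)$ be the intersection of its Voronoi cell with $B(x,1/\sqrt3)$. Define the *excess* of $x$ by

$$e(x)=\operatorname{area}V(x)-\sqrt3/2 .$$

It is essential that the next estimate is linear in the excess.

**LEMMA 2.** *We have $e(x)\ge0$. There is a constant $c_0$ such that, if $e(x)\le c_0$, then for some $u$ with $|u|=1$ each of the six points $x+u\omega^k$ is within $Ce(x)$ of a point of $X$.*

*Proof.* A point of $X$ at distance $(2/\sqrt3)\cos\alpha$ from $x$, where $0<\alpha\le\pi/6$, cuts a cap of half-angle $\alpha$ from $B(x,1/\sqrt3)$. No point of the plane is at distance less than $1/\sqrt3$ from three points of a packing. So the caps do not overlap, and $\sum\alpha\le\pi$.

A cap has area $(\alpha-\sin\alpha\cos\alpha)/3$. With $\kappa=3\sqrt3/(2\pi)<1$, this gives

$$3e(x)=(1-\kappa)\Big(\pi-\sum\alpha\Big)+\sum(\sin\alpha\cos\alpha-\kappa\alpha).$$

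The function in the last sum is strictly concave on $[0,\pi/6]$ and vanishes at both ends. Hence $e(x)\ge0$, and

$$\Big(\pi-\sum\alpha\Big)+\sum\operatorname{dist}\big(\alpha,\{0,\pi/6\}\big)\le Ce(x).$$

For small $e(x)$, exactly six of the angles are therefore $\pi/6-O(e(x))$. The corresponding points are at distance $1+O(e(x))$ from $x$. The six angles between their consecutive directions are at least $\pi/3-O(e(x))$ and add up to $2\pi$. Each of them is thus $\pi/3+O(e(x))$. $\square$

**LEMMA 3.** *There is a packing $X\subseteq G\cap P_0$ of $N(K)$ points such that every point of $P_0$ is within distance 2 of $X$, and*

$$\sum_{x\in X\cap B(z,r)}e(x)\le Cr\qquad\text{for all }z\text{ and all }r\ge1. \tag{3}$$

*Proof.* Take a largest packing $X_0$ in $K$. Put $X'=(1+\sigma)X_0$, and obtain $X$ by rounding each point of $X'$ to a nearest point of $G$. Rounding moves a point by at most $\sigma/10$, so $X$ is a packing. It lies in $P_0$ because $\sigma K\supseteq B(0,\sigma/4)$.

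Every point of $K$ is within distance 1 of $X_0$. Hence every point of $P_0$ is within distance

$$1+2\sigma+\sigma\operatorname{diam}K+\sigma/10\le2$$

of $X$.

For (3) we may assume $r\le1/\sigma$, since $X\subseteq B(0,1/\sigma)$. The convex set $Q=(1+\sigma)K\cap B(z,r+1)$ has perimeter $O(r)$. Let $Z\subseteq X$ consist of the rounded points of $X'\cap Q$. Then $Z\supseteq X\cap B(z,r)$.

Take a hexagonal arrangement of spacing $1+\sigma$, and replace $X'\cap Q$ by those of its points that lie in $Q$ at distance at least 2 from $\partial Q$. All distances remain at least $1+\sigma$. By the choice of $X_0$, the number of points cannot increase. Averaging over the translates of the arrangement gives

$$\frac{\sqrt3}{2}|Z|\ge\frac{\operatorname{area}Q-Cr}{(1+\sigma)^2}\ge\operatorname{area}Q-Cr,$$

where we used $\sigma r^2\le r$. The sets $V(x)$, $x\in Z$, do not overlap and lie within distance 1 of $Q$. Their total area is therefore at most $\operatorname{area}Q+Cr$. Subtracting proves (3). $\square$

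We fix this packing $X$ for the rest of the analysis. The algorithm does not know it.

**LEMMA 4.** *There are constants $c_1,C_1$ with $c_1C_1\le1/10$ and the following property. Let $T$ be a segment of length $|T|\ge0$ with an endpoint within distance 5 of $X$. Let $E$ be the total excess of the points of $X$ within distance 14 of $T$, and suppose that $(|T|+1)E\le c_1$. Put $\Delta=C_1(|T|+1)E$.*

*Then there is a lattice $\Lambda$ through a point of $X$ such that, in the 12-neighbourhood of $T$, every point of $\Lambda$ is within $\Delta$ of $X$ and every point of $X$ is within $\Delta$ of $\Lambda$.*

*Proof.* Call the six vectors $u\omega^k$ of Lemma 2 the *directions* at $x$. Let $x'\in X$ be the point near $x+u\omega^k$, and suppose that $e(x)$ and $e(x')$ are small. Since $|x-x'|$ is close to 1, the point $x$ is at distance less than 1 from one of the six neighbours that Lemma 2 provides for $x'$. It must be that neighbour. Consequently some direction $u'$ at $x'$ satisfies

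$$|u'-u|\le C\big(e(x)+e(x')\big). \tag{4}$$

Choose $x_0\in X$ within distance 5 of an endpoint of $T$, and a direction $u_0$ at $x_0$. Put $\Lambda=x_0+u_0\mathbb Z[\omega]$.

Let $\lambda\in\Lambda$ be within distance 13 of $T$. Among the lattice points whose Voronoi hexagons meet the segment $[x_0,\lambda]$, choose a path of unit steps without repetitions,

$$x_0=\lambda_0,\ \lambda_1,\ \dots,\ \lambda_m=\lambda,\qquad m\le C(|T|+1).$$

We follow this path in $X$. If $\lambda_{j+1}-\lambda_j=u_0\omega^k$, let $x_{j+1}$ be the point of $X$ near $x_j+u_j\omega^k$, and choose $u_{j+1}$ by (4).

Suppose that $|x_p-\lambda_p|\le1/10$ for all $p\le j$. Then $x_0,\dots,x_j$ are distinct and lie within distance 14 of $T$, so their excesses add up to at most $E$. By (4), $|u_p-u_0|\le CE$ for $p\le j$. Hence

$$|x_{j+1}-\lambda_{j+1}|\le C(j+1)E\le\Delta\le1/10,$$

provided that $C_1$ is large enough and $c_1$ is then taken small enough. By induction, $\lambda$ is within $\Delta$ of $X$.

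Conversely, let $x\in X$ be within distance 12 of $T$. It is within $1/\sqrt3$ of some such $\lambda$. Since $1/\sqrt3+1/10<1$, it coincides with the point of $X$ just found near $\lambda$. $\square$

## 4. Optimality within a given tolerance

### 4.1. THE ACCURACY NEEDED ALONG A CUT

Fix a cell $P$ with $D(P)>20$ and a cut $t$. For $i\in I$ put

$$s_i=\sum_{x\in X\cap B(z_i,15)}e(x),\qquad d_i=d_P(z_i)+10 .$$

Then $4\le d_i\le1/\sigma$, and $z_i$ is within distance 5 of $X$.

Call two distinct points *close* if their distance is at most $3/2$. Let $\mu_i$ be the minimum of 1 and all the numbers $|(x-x')\cdot\nu|$ for close $x,x'\in X\cap B(z_i,10)$. The *tolerance* at $z_i$ is

$$\tau_i=\frac{\sigma(1+\mu_id_i)}{100},\qquad\text{so that}\qquad\frac{\sigma}{100}\le\tau_i\le\frac{\sigma+\mu_i}{100}\le\frac1{50}. \tag{5}$$

The factor $\sigma d_i$ measures the width of the gap. The factor $\mu_i$ is needed because the gap does little to separate a pair that is almost parallel to the cut.

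A family of discs is a *stencil* if:

(a) it covers all $x\in X\cap P$ with $|t(x)|\le2$;

(b) for each disc there is an $i\in I$ such that the disc has radius at most $\tau_i$ and contains a point of $X\cap B(z_i,5)$.

**LEMMA 5.** *If the discs of the listed patches form a stencil, then $X\cap S\subseteq S^-\cup S^+$ for every $S\subseteq G\cap P$.*

*Proof.* Let $x'\in(X\cap S)\setminus S^-$. Either $t(x')>2$, or by (a) $x'$ lies in a disc whose centre has $t>0$. In the latter case $x'$ is the only point of $X$ in that disc. By (b) there is then a $j\in I$ with $x'\in B(z_j,5)$ and $t(x')\ge-2\tau_j$. In both cases $t(x')\ge-1/25$.

We check (2) for $y'=x'$ and any $y\in S^-$. Note that $t(y)\le1/25$, and put $w=\sigma(d_P(y)+d_P(x'))\ge0$. If $t(y)<-2$ or $t(x')>2$, then $(x'-y)\cdot\nu\ge49/25$, and (2) follows.

Otherwise $y$ lies in a disc whose centre has $t\le0$. By (b), this disc has radius at most $\tau_i$ and contains a point $x\in X\cap B(z_i,5)$, for some $i\in I$. We have $x\ne x'$, $|y-x|\le2\tau_i$ and $t(x)\le2\tau_i$. Put $v=x'-x$ and $b=v\cdot\nu$. Then

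$$b\ge-2\tau_i-2\tau_j, \tag{6}$$

and it suffices to prove

$$|v+w\nu|\ge1-\sigma+2\tau_i. \tag{7}$$

We always have $|v+w\nu|\ge|v|-\max(0,-b)$. With (5) and (6), this gives (7) when $|v|>3/2$. So assume that $x$ and $x'$ are close. Then $\mu_i,\mu_j\le|b|$.

If $b<0$, then (5) and (6) give $|b|\le(\sigma+|b|)/25$. Hence $|b|\le\sigma/24$ and $2\tau_i\le\sigma/48$, and (7) follows.

If $b\ge0$, projection onto $v$ gives

$$|v+w\nu|\ge|v|+wb/|v|\ge1+2wb/3 .$$

The Lipschitz bound gives $d_i\le d_P(y)+21$, so $\sigma d_i\le w+21\sigma$. Since $\mu_i\le\min(1,b)$, we obtain $2\tau_i\le(22\sigma+wb)/50$. This proves (7). $\square$

### 4.2. THE CHOICE OF THE CUT

For $J\subseteq I$ write

$$s(J)=\sum_{i\in J}s_i,\qquad W(J)=\sum_{i\in J}\frac1{\tau_i}.$$

**LEMMA 6.** *Every cell $P$ with $D=D(P)>20$ has a cut with $s(I)\le C$ and $W(I)\le C\sigma^{-1}\ell^2$.*

*Proof.* Choose $\beta$ and $\gamma$ independently and uniformly from their ranges. By Markov's inequality, it is enough to prove both bounds for the means.

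For fixed $\beta$, the points $z_i$ arising from all choices of $\gamma$ and $i$ have mutual distances at least 1. So each $x\in X$ is within distance 15 of only $O(1)$ of them. By (3), $\sum_\gamma s(I)\le CD$. There are at least $D/10$ values of $\gamma$, so the mean of $s(I)$ is bounded.

For the second bound, put $d^+(x)=\max(d_P(x),0)$ and

$$g_\beta(x)=1+\sum_{x'\in X\text{ close to }x}\frac1{\sigma+|(x-x')\cdot\nu|}.$$

The set $X\cap B(z_i,10)$ is not empty, and its points satisfy $1+d^+(x)\le Cd_i$. Using $\sigma d_i\le1$, we obtain

$$\frac1{\tau_i}\le\frac{100}{\sigma d_i(\sigma+\mu_i)}\le\frac C\sigma\sum_{x\in X\cap B(z_i,10)}\frac{g_\beta(x)}{1+d^+(x)}.$$

Let $X_P$ be the set of points of $X$ within distance 13 of $P$. Summing over $i$ and $\gamma$ gives

$$\sum_\gamma W(I)\le\frac C\sigma\sum_{x\in X_P}\frac{g_\beta(x)}{1+d^+(x)}. \tag{8}$$

Consider a vector $v=(v_1,v_2)$ with $|v|\ge1$. If $|v_2|\le1/2$, then $|v\cdot\nu|\ge4/5$. Otherwise, as $\beta$ varies, $v\cdot\nu$ runs through an arithmetic progression with step at least $\sigma/2$ and $\Theta(1/\sigma)$ terms. In both cases the mean of $1/(\sigma+|v\cdot\nu|)$ is $O(\ell)$. Each $x$ has $O(1)$ close points, so the mean of $g_\beta(x)$ is $O(\ell)$.

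For $1\le k\le4D$, the points of $X_P$ with $d^+(x)\le k$ lie within distance $k+13$ of $\partial P$. There are $O(kD)$ of them. Summing over dyadic ranges of $d^+$ gives

$$\sum_{x\in X_P}\frac1{1+d^+(x)}\le CD\log D\le CD\ell .$$

Averaging (8) over $\beta$ and dividing by the number of values of $\gamma$ completes the proof. $\square$

### 4.3. THE NUMBER OF PATCHES

The next bound does not depend on the size of the cell.

**LEMMA 7.** *There is a constant $C_*$ such that, along the cut of Lemma 6, some list of at most $C_*\sigma^{-1/2}\ell$ patches forms a stencil.*

*Proof.* The sequence $(d_i)$ is concave and lies in $[4,1/\sigma]$. So $I$ splits into $O(\ell)$ intervals, on each of which $d_i$ varies by a factor of at most 2.

We divide each of these intervals greedily into blocks, using a small constant $c_2$. Let $i$ be the first unused index.

- If $s_i/\tau_i>c_2$, make $\{i\}$ an *exceptional* block.
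- Otherwise take the longest block $J$ that starts at $i$, stays in the interval and satisfies $s(J)W(J)\le c_2$. Call it *regular*.

*Counting the blocks.* Disregard the last block of each interval. For every other block $J$, let $J'$ be $J$ together with the next index. Then $s(J')W(J')>c_2$, and each index belongs to at most two of the sets $J'$. By the Cauchy–Schwarz inequality, the number of blocks is at most

$$O(\ell)+c_2^{-1/2}\sum_J\sqrt{s(J')W(J')}\le O(\ell)+2c_2^{-1/2}\sqrt{s(I)W(I)}=O(\sigma^{-1/2}\ell).$$

It remains to cover $X\cap\bigcup_{i\in J}B(z_i,3)$, for each block $J$, by $O(1)$ patches whose discs satisfy (b).

*Exceptional blocks.* Each of the $O(1)$ points of $X\cap B(z_i,3)$ lies in $G\cap P_0$. It is a patch by itself, with $u=v=0$ and $r=0$.

*Regular blocks.* Let $\tau=\tau_p$ be the largest tolerance in $J$. Since $W(J)\ge|J|/\tau$, we have $|J|\,s(J)\le c_2\tau$. Apply Lemma 4 to the segment $T$ spanned by the points $z_i$, $i\in J$. Here $E\le s(J)$ and $|T|+1\le2|J|$. If $c_2$ is small enough, we obtain a lattice $\Lambda$ with error $\Delta\le\tau/100$.

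We first show that all tolerances in $J$ are comparable. Close pairs in $X\cap B(z_i,10)$ correspond to unit vectors of $\Lambda$, because $3/2+2\Delta<\sqrt3$, and all six unit vectors occur. Hence $|\mu_i-\mu_p|\le6\Delta\le\tau/10$ for $i\in J$. It follows that

$$100\tau_i\ge\sigma+\frac{\sigma d_p}{2}\Big(\mu_p-\frac\tau{10}\Big)\ge50\tau-\frac{\tau}{20}.$$

Thus $\tau_i\ge\tau/3$ throughout $J$.

Write $\Lambda=a+u_0\mathbb Z[\omega]$ with $a\in X$. Round $u_0$ and $u_0\omega$ to vectors $u,v\in\sigma^4\mathbb Z^2$. For $|k|,|l|\le\sigma^{-2}$, the point $a+ku+lv$ is within $2\sigma^2\le\tau/100$ of the corresponding point of $\Lambda$. This range of $k,l$ includes all lattice points within distance 12 of $T$.

Choose a power of two $r\in[\tau/8,\tau/4]$ and take the patch $(a,u,v,J,r)$. For $i\in J$, each of its centres in $B(z_i,4)$ is within $\tau/50\le r$ of a point of $X$. Since $r\le\tau_i$, condition (b) holds. Conversely, each point of $X\cap B(z_i,3)$ is within $\tau/50$ of such a centre, and so it is covered. $\square$

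### 4.4. THE GLOBAL PROCEDURE

*Proof of Theorem 2.* We show by induction, starting from the terminal cells, that Pack$(P,S)$ returns at least $|X\cap S|$ points. This is clear in Step 1. Otherwise, by Lemmas 5–7, one of the choices in Step 3 satisfies $X\cap S\subseteq S^-\cup S^+$. For that choice the two recursive calls return at least

$$|X\cap S^-|+|X\cap S^+|=|X\cap S|$$

points. In particular, Pack$(P_0,G\cap P_0)$ returns at least $N(K)$ points.

Apply the displacements and scale by $1/(1+2\sigma)$. By Lemma 1, the resulting points lie in $K$ and have mutual distances at least $1-35\sigma h$. Choose $\sigma$ within a factor 2 of $c\delta/\log(1/\delta)$, with $c$ small enough. Then $35\sigma h\le\delta$, and all earlier requirements on $\sigma$ hold.

A terminal cell holds only $O(1)$ points of a packing, so exhaustive search in Step 1 takes time $\sigma^{-O(1)}$. Every other call examines $\sigma^{-O(M)}$ choices. Each choice needs two recursive calls, and further work polynomial in $1/\sigma$ and the length of the input. The depth is $O(\ell)$. Apart from a polynomial in the length of the input, the total time is

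$$\exp\big(O(M\ell^2)\big)=\exp\big(O(\sigma^{-1/2}\ell^3)\big)=\exp\big(O(\delta^{-1/2}\log^{7/2}(1/\delta))\big).$$

Only the current chain of calls is stored, which gives the space bound. $\square$

*Proof of Theorem 1.* Write $N(L)$ for the largest size of a packing in a square of side $L$. Then $N(L)\ge n$ exactly when $L\ge1/m_n$. Averaging over the translates of a lattice gives $N(L)\ge2L^2/\sqrt3$, and Lemma 2 gives $N(L)\le2(L+2)^2/\sqrt3$. With $R=(\sqrt3\,n/2)^{1/2}$, we obtain

$$R-2\le1/m_n\le R. \tag{9}$$

If $R\ge10/\varepsilon$, then (9), rounded outwards, already gives the required enclosure.

Otherwise put $\delta=\varepsilon/30$. Apply Theorem 2 to the squares centred at the origin with sides $L\in\delta\mathbb Z\cap[1/2,11/\varepsilon]$. Let $L^*$ be the least of these sides for which at least $n$ points are returned. It exists by (9). It is not the first side in the list, since the first square has diameter less than $1-\delta$.

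The points returned at $L^*$ give a lower bound for $m_n$. The failure at $L^*-\delta$ proves that $N(L^*-\delta)<n$. Hence

$$\frac{1-\delta}{L^*}\le m_n\le\frac1{L^*-\delta}.$$

The ratio of these bounds is at most $\big((1-\delta)(1-2\delta)\big)^{-1}\le1+\varepsilon$. $\square$

The area bounds (9) leave an uncertainty of constant size in the side length, which corresponds to about $\sqrt n$ circles. The following two consequences go below this level.

**COROLLARY 1.** *For rational $0<\eta<1/2$, the number $1/m_n$ can be enclosed in an interval of length $\eta$ in time $\exp(O(\eta^{-1/2}n^{1/4}\log^{7/2}(n/\eta)))$ times a polynomial in the length of the input.*

*Proof.* By (9), $1/m_n\le\sqrt n$. Apply Theorem 1 with $\varepsilon=\eta/\lceil\sqrt n\rceil$. $\square$

The smallest square holding $n$ circles of radius 1 has side $2+2/m_n$, so Corollary 1 gives the bound stated in the abstract.

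**COROLLARY 2.** *Let $T$ and $k$ be integers with $1\le k\le T/3$. For each $L\in[T,2T]$, a packing in $[0,L]^2$ can be constructed in time $\exp(O(Tk^{-1/2}\log^{7/2}T))$. Averaged over $L\in[T,2T]$, its size falls short of $N(L)$ by $O(k)$.*

*Proof.* Put $\delta=k/T^2$. Apply Theorem 2 to a square whose side is a multiple of $\delta$ between $(1-2\delta)L$ and $(1-\delta)L$. Enlarge the result by the factor $1/(1-\delta)$. After a translation, this is a packing in $[0,L]^2$ with at least $N(L-4\delta T)$ points. Since $N$ is nondecreasing,

$$\frac1T\int_T^{2T}\big(N(L)-N(L-4\delta T)\big)\,dL\le4\delta\,N(2T)=O(k).\qquad\square$$

## 5. Summary and conclusions

We showed that the optimum of every instance of (1) can be enclosed with relative error $\varepsilon$ in time $\exp(\varepsilon^{-1/2+o(1)})$, apart from a polynomial in the length of the input. For $\varepsilon=n^{-\alpha}$ with fixed $1/2\le\alpha<1$, this is $\exp(n^{\alpha/2+o(1)})$, below the separator bound $\exp(n^{1/2+o(1)})$. The saving comes from the joins. A cut may meet about $1/\varepsilon$ circles, but its two sides need to share only $\varepsilon^{-1/2+o(1)}$ bits.

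The result is asymptotic. The constants are large, and no new individual instance is solved here. Unlike the computation in [9], the algorithm does not enclose the set of all optimizers. We do not know whether the exponent $1/2$ can be lowered, or whether $m_n$ can be computed exactly in time $2^{o(n)}$.
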